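# Delay-Mismatch Margins of Multivariable Stochastic Newton-Based Extremum Seeking on Quadratic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the input delays must be known in predictor-based stochastic Newton extremum seeking. The map is quadratic, and the results concern the limit of large dither frequency $\omega$ on arbitrarily long finite horizons. A delay mismatch attenuates the diagonal and off-diagonal entries of the Hessian estimate by different factors. Under a correlation condition that the usual dithers satisfy for small mismatches, one matrix inequality is necessary and sufficient for stability of the average loop over all distinct delays and gains with bounded products and a common filter ratio.

Let $\lambda$ be the smallest eigenvalue of the Hessian normalized to unit diagonal. For small $\lambda$, the mismatch margin is of order $\lambda/\omega$ for a Wiener phase and $\lambda/\omega^3$ for the phase of Silva, Pellanda and Oliveira, with explicit constants. For the Wiener phase, we then find the unique minimum-power demodulators that are unbiased for all mismatches up to $\delta$. They restore the nominal loop, for every Hessian and all deterministic time-varying mismatches of that size, if and only if $\delta=o(\omega^{-2/3})$.

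## 1 Introduction

Extremum seeking control (ESC) optimizes an unknown map by perturbing its inputs and correlating the output with the perturbation. The Newton-based form also estimates and inverts the Hessian, so that the user can assign the convergence rate [1,2]. Predictors retain this property under long, distinct input delays [3,4], and Silva, Pellanda and Oliveira [5] carried the predictor design over to stochastic perturbations.

These designs take the delays as known. The conclusion of [5] points to the robustness of predictor feedback to small mismatches. However, the delays are used twice: in the predictor, and in aligning the demodulation signals with the dither. A Newton scheme inverts a matrix built from these signals. It is therefore natural to ask how much mismatch it tolerates, and whether this tolerance, like the rate, is independent of the Hessian.

Rušiti et al. [6] proved robustness of a single-input Newton scheme to small mismatches. The effect studied here needs at least two inputs. For multivariable gradient schemes with periodic dithers, sufficient conditions under small delay uncertainty are given in [7,8,9], and [10] handles large unknown delays by slowing the dither. We know of no mismatch margin for a multivariable Newton scheme.

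In this paper, we answer the question for quadratic maps in the fast-dither limit. Theorem 1 gives an exact criterion for the loop of [5], over all tunings with bounded gain-delay products and a common filter ratio. The resulting margin collapses for nearly singular Hessians when the phase is linear in time, Wiener, or that of [5]. It does not collapse for a Cauchy phase. Theorem 2 removes the problem for the Wiener phase by changing only the demodulators. The mismatch may then vary in time and span an unbounded number of dither correlation times.

Several ideas are borrowed. Separating a family of Nyquist curves from the spectrum of a symmetric matrix is Vinnicombe's method for congestion control [11], and the geometry of such curves is developed in [12]. Lemma 1 establishes the separation for filtered predictors. The weights in Theorem 2 are those of the classical best linear estimator of the mean of an Ornstein–Uhlenbeck process [13]. A gated square wave whose correlation is flat over part of a period is used for gradient ESC in [9].

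**Notation:** The imaginary unit is $j$, and $\succ$ is the order on symmetric matrices. For a vector signal, $f^D(t)$ has entries $f_i(t-D_i)$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. The symbol $\lesssim$ hides a constant independent of $\omega$ and of the mismatches. The modified Bessel function of order zero is $I_0$.

## 2 Multivariable Stochastic Extremum Seeking with Mismatched Delays

### 2.1 System and Signals

Let $n\ge2$ and
$$Q(\theta)=y^*+\tfrac12(\theta-\theta^*)^TH(\theta-\theta^*),\qquad H=H^T\prec0 .$$
Write $H=-\Sigma C\Sigma$ with $\Sigma=\operatorname{diag}\{|H_{ii}|^{1/2}\}$. Then $C\succ0$ has unit diagonal, and $\lambda:=\lambda_{\min}(C)\in(0,1]$ does not depend on the units of the inputs.

The controller is designed for delays $D_i>0$, while the true delays are $D_i+\delta_i$:
$$y(t)=Q\big(\theta_1(t-D_1-\delta_1),\dots,\theta_n(t-D_n-\delta_n)\big),\qquad \theta_i=\hat\theta_i+a_i\sin\eta_i,\quad a_i>0. \tag{1}$$
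The map sees the phase $\alpha_i(t)=\eta_i(t-D_i-\delta_i)$, and the controller uses $\beta_i(t)=\eta_i(t-D_i)$. The demodulation signals of [5] are
$$M_i=\frac2{a_i}\sin\beta_i,\qquad N_{ii}=-\frac8{a_i^2}\cos2\beta_i,\qquad N_{il}=M_iM_l\quad(i\ne l). \tag{2}$$

The phases depend on $\omega$. We measure the mismatch on the time scale of the dither.

**Assumption 1.** As $\omega\to\infty$, the constants $\delta_i$ tend to zero. There are random variables $\Delta_i$ such that, for all design delays, all $p,q\in\mathbb Z^n$ and all $t>0$,
$$\frac1t\int_0^te^{jp^T\alpha+jq^T(\beta-\alpha)}ds\longrightarrow\mathbf 1_{\{p=0\}}\prod_i\mathbb Ee^{jq_i\Delta_i}\quad\text{in probability}. \tag{3}$$

Put $\rho_i=\mathbb E\cos\Delta_i$ and $\sigma_i=\mathbb E\cos2\Delta_i$. Section 3.1 verifies the assumption for the following phases, where the $d_i$ are fixed and $\rho_i=\rho(d_i)$, $\sigma_i=\sigma(d_i)$.

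| Phase | $\eta_i(t)$ | $\delta_i$ | $\rho(d)$ | $\sigma(d)$ |
|---|---|---|---|---|
| (a) linear | $\omega\Omega_it$ | $d_i/(\omega\Omega_i)$ | $\cos d$ | $\cos2d$ |
| (b) Wiener | $W^i_{\omega t}$ | $d_i/\omega$ | $e^{-\lvert d\rvert/2}$ | $e^{-2\lvert d\rvert}$ |
| (c) that of [5] | $\omega\pi(1+\sin W^i_{\omega t})$ | $d_i/\omega^3$ | $e^{-x}I_0(x)$ | $e^{-4x}I_0(4x)$ |
| (d) Cauchy | $Y^i_{\omega t}$ | $d_i/\omega$ | $e^{-\lvert d\rvert/2}$ | $e^{-\lvert d\rvert}$ |

Here $x=\pi^2|d|/4$, and the $\Omega_i>0$ are rationally independent. The $W^i$ are independent stationary Brownian motions on the circle. The $Y^i$ are independent stationary Cauchy processes on the circle, with $\mathbb Ee^{jq(Y_t-Y_0)}=e^{-|q|t/2}$.

### 2.2 Predictor Feedback and Its Average Model

With $\tilde\theta=\hat\theta-\theta^*$, the Riccati filter and the filtered predictor of [5] read
$$\begin{aligned}\dot\Gamma&=\omega_r\Gamma-\omega_r\Gamma(Ny)\Gamma,\qquad\dot{\tilde\theta}_i=U_i,\\ \dot U_i&=-c_iU_i-c_ik_i\big[(\Gamma My)_i+\tilde\theta_i(t)-\tilde\theta_i(t-D_i)\big],\end{aligned} \tag{4}$$
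where $\omega_r,c_i,k_i>0$. The last two terms equal the predictor integral of $U_i$ over $[t-D_i,t]$. Let $X=(\tilde\theta,U,\Gamma)$. Initial data are deterministic and independent of $\omega$. They consist of a Lipschitz history of $\tilde\theta$ on $[-1-\max_iD_i,0]$, a vector $U(0)$, and a symmetric $\Gamma(0)\prec0$.

By (3), time averages are computed as if all $\alpha_i,\Delta_i$ were independent, with $\alpha_i$ uniform and $\beta_i=\alpha_i+\Delta_i$. Under this law, $\sin\beta_i$ is orthogonal to $1$ and $\sin^2\alpha_i$, and $\cos2\beta_i$ is orthogonal to $1$ and $\sin\alpha_i$. Moreover,
$$\mathbb E[\sin\beta_i\sin\alpha_i]=\rho_i/2,\qquad\mathbb E[\cos2\beta_i\sin^2\alpha_i]=-\sigma_i/4 .$$
Expanding (1), with $R=\operatorname{diag}\{\rho_i\}$, gives
$$(My)_{av}=RH\tilde\theta^D,\qquad (Ny)_{av}=\bar H,\qquad \bar H_{ii}=\sigma_iH_{ii},\quad\bar H_{il}=\rho_i\rho_lH_{il}\ \ (i\neq l). \tag{5}$$
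If $\sigma_i<\rho_i^2$, the diagonal is attenuated too much, and $\bar H$ can be indefinite.

The average system is (4) with the substitutions (5). Its solution $X_{av}$, with the same initial data, satisfies
$$\Gamma_{av}(t)^{-1}=\bar H+e^{-\omega_rt}\big(\Gamma(0)^{-1}-\bar H\big). \tag{6}$$
We call the average loop *stable* if $\bar H$ is invertible and the equation obtained at $\Gamma_{av}=\bar H^{-1}$,
$$\frac{\ddot{\tilde\theta}_i}{c_ik_i}+\frac{\dot{\tilde\theta}_i}{k_i}+\tilde\theta_i-\tilde\theta_i^D+(L\tilde\theta^D)_i=0,\qquad L=\bar H^{-1}RH, \tag{7}$$
is exponentially stable.

## 3 Stability Analysis

Fix a filter ratio $\varepsilon\in(0,\frac12]$. For $\chi>0$, let $\mathcal T(\chi)$ be the set of all tunings $(k_i,c_i,D_i)_{i\le n}$ with
$$k_i/c_i=\varepsilon,\qquad 0<k_iD_i\le\chi .$$
Gains and delays may differ between channels.

Let $P(x)=1-\varepsilon x^2+jx$ for $x\ge0$. Both $|P|^2=1+(1-2\varepsilon)x^2+\varepsilon^2x^4$ and $\arg P\in[0,\pi)$ are strictly increasing. Define $x_\chi$ and $m=m(\chi)$ by
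$$\chi x_\chi+\arg P(x_\chi)=\pi,\qquad m=\frac1{1+|P(x_\chi)|}. \tag{8}$$
As $\chi$ runs over $(0,\infty)$, $x_\chi$ decreases from $\infty$ to $0$. Hence $m$ increases continuously from $0$ to $\frac12$.

Finally, put
$$\gamma_i=\rho_i-\frac{\sigma_i}{\rho_i},\qquad\Lambda=\operatorname{diag}\{\gamma_i\},\qquad A=R-\Lambda^{1/2}C^{-1}\Lambda^{1/2},\qquad\mu=\lambda_{\min}(A).$$

**Theorem 1.** *Let Assumption 1 hold, with $\rho_i>0$ and $\sigma_i\le\rho_i^2$ for all $i$. For every tuning, all initial data and every $T$ in the interval of existence of $X_{av}$,*
$$\sup_{0\le t\le T}|X(t)-X_{av}(t)|\longrightarrow0\quad\text{in probability as }\omega\to\infty . \tag{9}$$
*The average system behaves as follows.*

*(i) The average loop is stable for every tuning in $\mathcal T(\chi)$ if and only if $\mu>m$. Equivalently,*
$$\rho_i>m\ \text{ for all }i\qquad\text{and}\qquad C\succ\operatorname{diag}\Big\{\frac{\gamma_i}{\rho_i-m}\Big\}. \tag{10}$$
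*In that case $\tilde\theta_{av}(t)\to0$ exponentially from all initial data.*

*(ii) If $0<\mu<m$, then for some tuning in $\mathcal T(\chi)$ there are initial data arbitrarily close to $(0,0,\bar H^{-1})$ from which $\tilde\theta_{av}$ is unbounded.*

*(iii) If $\mu<0$, or equivalently if $C-R^{-1}\Lambda$ has a negative eigenvalue, then no positive $k_i,c_i,D_i$ make the average loop stable. Moreover, $\Gamma_{av}$ escapes in finite time from all initial data.*

By (9), each of these behaviors is reproduced by the stochastic loop on finite horizons, with probability tending to one. Letting $\chi\to\infty$ shows that stability for all delays is equivalent to $\mu\ge\frac12$.

Suppose now that all channels use the same row of the table, and write $\gamma=\rho-\sigma/\rho$. The *margin* $\bar d$ is the supremum of those $d$ for which the average loop is stable for all $|d_i|\le d$ and all tunings in $\mathcal T(\chi)$.

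**Corollary 1.** *The margin is the smallest positive root of*
$$\gamma(d)=\lambda\,(\rho(d)-m), \tag{11}$$
*provided in row (c) that this root is at most $2/\pi^2$. As $\lambda\to0$, the corresponding bounds on $|\delta_i|$ are asymptotic to*
$$\text{(a)}\ \ \frac{\sqrt{(1-m)\lambda}}{\omega\Omega_i},\qquad\text{(b)}\ \ \frac{(1-m)\lambda}{\omega},\qquad\text{(c)}\ \ \frac{2(1-m)\lambda}{\pi^2\omega^3}. \tag{12}$$
*For equal $d_i$, the onset of case (iii) has the same asymptotics with $m=0$. In row (d), $\bar d=2\ln(1/m)$ for every Hessian.*

Since $m<\frac12$, no retuning can asymptotically gain more than a factor of two in rows (a)–(c). Dithers (b) and (d) have the same amplitude distribution and the same power spectrum, so neither of these determines the margin.

The proofs occupy Sections 3.1 to 3.7.

### 3.1 Correlations of the Four Dithers

In row (a), $\beta_i-\alpha_i=d_i$, and rational independence gives (3).

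For the other rows, let $Z$ be the torus-valued process whose components are $W^i_{\omega t}$, or $Y^i_{\omega t}$, each shifted in time by a fixed amount. Let $\mathcal F_t$ be its filtration. Over a time $s$, its transition operator multiplies each nonconstant Fourier mode by a number in $[0,e^{-\omega s/2}]$. Hence a centered variable $\xi$ that depends only on $Z$ from time $t+s$ onward satisfies
$$\|\mathbb E[\xi\mid\mathcal F_t]\|_p\lesssim e^{-\omega s/2}\|\xi\|_p \tag{13}$$
for $p=2$. In the Wiener case, (13) also holds for $p=\infty$, because the transition density is within $O(e^{-\omega s/2})$ of uniform when $\omega s\ge1$.

The integrand in (3) is bounded and depends on $Z$ over a window of length $O(1/\omega)$. By (13), the variance of its time average tends to zero. It remains to compute its mean, which factors over the channels.

In rows (b) and (d), $\alpha_i$ is uniform and independent of the increment $\beta_i-\alpha_i$. This gives (3) and the tabulated values.

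In row (c), the pair $(\alpha_i,\beta_i)$ has the law of
$$\Big(\omega\pi(1+\sin W),\ \omega\pi\big(1+\sin(W+\sqrt{|d_i|}\,\mathcal N/\omega)\big)\Big),$$
where $W$ is uniform and $\mathcal N$ is an independent standard Gaussian. The difference converges to $\Delta_i=\pi\sqrt{|d_i|}\,\mathcal N\cos W$. The $i$-th factor of the mean is therefore
$$\mathbb E\big[e^{jp_i\omega\pi(1+\sin W)}e^{-q_i^2\pi^2|d_i|\cos^2W/2}\big]+o(1).$$
For $p_i\neq0$ it tends to zero by the Riemann–Lebesgue lemma, since $\sin W$ has a density. For $p_i=0$ it tends to $e^{-q_i^2x}I_0(q_i^2x)$.

The inequality $\sigma\le\rho^2$ holds for all $d$ in rows (a), (b) and (d). In row (c), the bounds $1\le I_0(u)\le e^{u^2/4}$ give $\sigma/\rho^2\le e^{-2x+4x^2}\le1$ for $|d|\le2/\pi^2$.

### 3.2 Symmetric Form of the Characteristic Equation

Comparing the two Schur complements of
$$\begin{pmatrix}R-mI&\Lambda^{1/2}\\\Lambda^{1/2}&C\end{pmatrix}$$
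shows that $\mu>m$ is equivalent to (10). The same comparison with $m=0$ shows that $A$ and $C-R^{-1}\Lambda$ have the same inertia. By (5),
$$\bar H=-\Sigma R\,(C-R^{-1}\Lambda)\,R\Sigma ,$$
so $A$ and $-\bar H$ also have the same inertia.

Suppose that $\bar H$ is invertible. Let $F=\operatorname{diag}\{F_i\}$ with
$$F_i(s)=\Big(1+\frac s{k_i}+\frac{s^2}{c_ik_i}\Big)e^{sD_i}.$$
The characteristic roots of (7) are the zeros of $\det(F-I+L)$, hence of $\det(I+L^{-1}(F-I))$. Now $\Sigma L^{-1}\Sigma^{-1}=R-C^{-1}\Lambda$. We conjugate by $\Lambda^{1/2}$ when all $\gamma_i>0$, and use continuity in $\Lambda$ otherwise. The last determinant then equals
$$\Xi(s)=\det\big(I+A(F(s)-I)\big). \tag{14}$$
A linear retarded equation is exponentially stable exactly when it has no characteristic root with $\operatorname{Re}s\ge0$ [14].

### 3.3 A Half-Plane Containing All the Nyquist Curves

Put $V_\chi(x)=P(x)e^{j\chi x}$, so that $F_i(j\nu)=V_{k_iD_i}(\nu/k_i)$.

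**Lemma 1.** *There is $\zeta\in\mathbb C$ with $\operatorname{Re}\zeta>0$ such that*
$$\operatorname{Re}\Big[\zeta\Big(m(\chi)+\frac1{V_{\chi'}(x)-1}\Big)\Big]\ge0\qquad\text{for all }x>0,\ 0<\chi'\le\chi .$$

*Proof.* Write $V=V_\chi$ and $b=|P(x_\chi)|$, so that $V(0)=1$ and $V(x_\chi)=-b$. We construct an open disc that has these two points on its boundary and misses all the curves.

*Curvature.* Differentiation gives
$$V'=je^{j\chi x}\big[1+\chi-\chi\varepsilon x^2+j(\chi+2\varepsilon)x\big].$$
Let $u=x^2$ and $\Pi(u)=|V'|^2$. Then
$$\Pi'(u)=\chi^2(1-2\varepsilon)+2\varepsilon(\chi+2\varepsilon)+2\chi^2\varepsilon^2u\ge2\varepsilon(\chi+2\varepsilon).$$
The curvature of $V$ is
$$\kappa=\chi\Pi^{-1/2}+(\chi+2\varepsilon)(1+\chi+\chi\varepsilon u)\Pi^{-3/2}>0,$$
and
$$\frac{d\kappa}{du}=\frac{\chi\,[\varepsilon(\chi+2\varepsilon)-\Pi'/2]}{\Pi^{3/2}}-\frac{3(\chi+2\varepsilon)(1+\chi+\chi\varepsilon u)\Pi'}{2\,\Pi^{5/2}}<0 .$$
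The Tait–Kneser theorem [15] states that the osculating circles of an arc with positive, strictly monotone curvature are pairwise disjoint and nested. Thus earlier points of $V$ lie strictly inside each osculating circle, and later points lie strictly outside.

*Turning.* Let $\psi$ be the continuous argument of $V'$, with $\psi(0)=\pi/2$. It is strictly increasing. The quotient $V'/V$ has nonnegative real part and positive imaginary part, so $\psi(x_\chi)\le3\pi/2$. For $0<x_1<x_\chi$ it follows that
$$\int_{x_1}^{x_\chi}|V'(x)|\sin\big(\psi(x)-\psi(x_1)\big)\,dx>0 .$$
In other words, $-b$ lies strictly to the left of the tangent line at $x_1$.

*The disc.* Let $\mathbf n$ be the left unit normal at $x_\chi$. For $r>0$, let $\mathcal D_r$ be the open disc with center $-b+\mathbf n/r$ and radius $1/r$. For $x\neq x_\chi$, we have $V(x)\in\mathcal D_r$ exactly when
$$g(x):=\frac{2\operatorname{Re}[\bar{\mathbf n}(V(x)+b)]}{|V(x)+b|^2}>r .$$
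Setting $g(x_\chi)=\kappa(x_\chi)$ makes $g$ continuous. By the nesting property, $g>\kappa(x_\chi)$ before $x_\chi$ and $g<\kappa(x_\chi)$ after it. So $g$ attains its maximum at some $x_1\in[0,x_\chi)$.

Suppose that $x_1>0$. The curve stays outside $\mathcal D_{g(x_1)}$ and touches it at $x_1$, so it is tangent to the disc there. The disc lies to the left of the tangent line, because its boundary point $-b$ does. Since the curve stays outside, $\kappa(x_1)\le g(x_1)$. The disc is then contained in the osculating disc at $x_1$, whose closure therefore contains the later point $-b$. This contradicts the nesting property.

Hence $x_1=0$. The disc $\mathcal D=\mathcal D_{g(0)}$ misses $V$ and has $1$ and $-b$ on its boundary. In particular, $0\in\mathcal D$.

*Shorter delays.* Given $\chi'\le\chi$ and $x>0$, choose $x'\in(0,x]$ at which the continuous argument of $V$ equals that of $V_{\chi'}(x)$. Then $V_{\chi'}(x)=tV(x')$ with $t\ge1$. Since $\mathcal D$ is convex and contains $0$, it follows that $V_{\chi'}(x)\notin\mathcal D$.

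The map $v\mapsto m+1/(v-1)$ sends $\partial\mathcal D$ to a line through $0$. It sends the complement of $\mathcal D$ to a closed half-plane whose interior contains $m>0$, the image of $\infty$. This half-plane has the form $\{z:\operatorname{Re}(\zeta z)\ge0\}$ with $\operatorname{Re}\zeta>0$. ∎

### 3.4 Exponential Stability of the Average System

Let $\mu>m$ and take a tuning in $\mathcal T(\chi)$. Then $\bar H\prec0$ and $\Xi(0)=1$. If $\Xi(j\nu)=0$ for some $\nu>0$, then $A+(F(j\nu)-I)^{-1}$ has a null vector $v\ne0$. Since $v^*Av$ is real, Lemma 1 gives
$$0=\operatorname{Re}\big[\zeta\,v^*\big(A+(F-I)^{-1}\big)v\big]\ge(\mu-m)|v|^2\operatorname{Re}\zeta>0 .$$
This is impossible. By conjugation, $\Xi$ has no zeros on the imaginary axis.

The same argument applies to $A_t=(1-t)I+tA\succ mI$ for $t\in[0,1]$. In the closed right half-plane, $|F_i(s)|\to\infty$ as $|s|\to\infty$, so the zeros there are bounded uniformly in $t$. By the argument principle, their number does not depend on $t$. At $t=0$ the determinant is $\prod_iF_i$, which has none. Thus (7) is exponentially stable.

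By (6), $\Gamma_{av}^{-1}$ is a convex combination of two negative definite matrices. Hence $\Gamma_{av}$ exists for all time, and $\Gamma_{av}RH=L+O(e^{-\omega_rt})$. This perturbation of (7) is integrable. Variation of constants and Gronwall's inequality give $|\tilde\theta_{av}(t)|=O(e^{-rt})$ for every $r>0$ such that all characteristic roots have real part less than $-r$.

### 3.5 Loss of Stability

Let $0<\mu\le m$, and choose $\chi'\le\chi$ with $m(\chi')=\mu$. Take $k_i=1$ and $D_i=D=\chi'$ for all $i$. Then $\Xi$ has the factor $1+\mu(F_1-1)$, which vanishes at $s=j\nu$ with $\nu=x_{\chi'}$. The average loop is not stable.

If $0<\mu<m$, then $\chi'<\chi$, so $D$ can be increased within $\mathcal T(\chi)$. Implicit differentiation of $F_1(s)=1-1/\mu$ gives
$$\operatorname{Re}\Big(\frac{ds}{dD}\Big)^{-1}=\frac1\nu\frac d{d\nu}\ln|P(\nu)|>0 .$$
The root therefore enters the open right half-plane. Taking $\Gamma(0)=\bar H^{-1}$ and a small multiple of the corresponding real eigensolution proves (ii).

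If $\mu=0$, then $\bar H$ is singular, and the average loop is not stable.

Let $\mu<0$. Then $\bar H$ has a positive eigenvalue, so the right side of (6) becomes singular in finite time and $\Gamma_{av}$ escapes. As real $s$ runs over $(0,\infty)$, each $F_i(s)$ increases from $1$ to $\infty$, whatever the tuning. The smallest eigenvalue of $A+(F(s)-I)^{-1}$ moves from $+\infty$ to $\mu$, so $\Xi$ has a positive zero. This proves (iii) and completes (i).

### 3.6 Passage to the Stochastic System

Expand $My$ and $Ny$ as polynomials in the delayed estimation errors. Their coefficients are linear combinations of finitely many signals $\xi$, each an entry of $M$ or $N$ multiplied by at most two factors $\sin\alpha_l$. Let $\tilde\xi$ be $\xi$ minus its average, and let $\delta$ bound all $|\delta_i|$. Let $\tau$ be the smaller of $T$ and the first time at which $|X-X_{av}|=1$.

Up to time $\tau$, $X$ is bounded and $\tilde\theta$ is Lipschitz, uniformly in $\omega$. In particular, $\tilde\theta_i(t-D_i-\delta_i)=\tilde\theta_i^D(t)+O(\delta)$. Subtracting the two integral equations and applying Gronwall's inequality gives
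$$\sup_{t\le\tau}|X-X_{av}|\lesssim\sum_{(\xi,f)}\Big(\delta\int_0^T|\xi|\,ds+\sup_{t\le\tau}\Big|\int_0^tf\tilde\xi\,ds\Big|\Big). \tag{15}$$
The sum is finite, and each $f$ is a fixed polynomial in $\Gamma(s)$ and $\tilde\theta^D(s)$. On $[0,\tau]$,
$$|f|\lesssim1,\qquad|\dot f|\lesssim1+\sum_\xi|\xi| . \tag{16}$$

For the signals (2), every $\xi$ is bounded uniformly in $\omega$. The functions $t\mapsto\int_0^t\tilde\xi\,ds$ are thus uniformly Lipschitz, and by (3) they tend to zero in probability uniformly on $[0,T]$. Integration by parts and (16) show that the right side of (15) tends to zero in probability. Hence $\mathbb P\{\tau=T\}\to1$, and (9) follows. This proves Theorem 1. ∎

### 3.7 Computation of the Margins

Before the first root of (11), we have $0\le\gamma<\lambda(\rho-m)$. So (10) holds whenever every $|d_i|$ is below that root. When every $d_i$ equals the root, (10) fails.

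As $d\downarrow0$, $\gamma(d)$ is asymptotic to $d^2$, $d$ and $\pi^2d/2$ in rows (a), (b) and (c), respectively. This yields (12). For equal $d_i$, case (iii) means $\gamma>\lambda\rho$, whose boundary is (11) with $m=0$. In row (d), $\gamma\equiv0$, and (11) reads $e^{-d/2}=m$. This proves Corollary 1. ∎

## 4 Mismatch Compensation by Windowed Demodulation

We now use the Wiener phase $\eta_i(t)=W^i_{\omega t}$ and arbitrary positive $k_i,c_i,D_i$. Choose $\delta=\delta(\omega)$ with $0<\delta<\min_iD_i$. The mismatches may be any deterministic measurable functions with $|\delta_i(t)|\le\delta$, and they may depend on $\omega$.

For $q=1,2$, let $w_q$ be the measure on $[-\delta,\delta]$ with density $q^2\omega/4$ and an additional mass $\frac12$ at each endpoint. Replace (2) by the causal signals
$$\begin{aligned}M_i(t)&=\frac2{a_i}\int\sin\eta_i(t-D_i-u)\,w_1(du),\qquad N_{il}=M_iM_l\quad(i\ne l),\\N_{ii}(t)&=-\frac8{a_i^2}\int\cos2\eta_i(t-D_i-u)\,w_2(du).\end{aligned} \tag{17}$$

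Call a square-integrable pair $(M',N')$ *unbiased* at time $t$ if $\mathbb E[M'y(t)]=H\tilde\theta$ and $\mathbb E[N'y(t)]=H$ for every map $Q$, every constant $\hat\theta$ and all constant $|\delta_i|\le\delta$. The pair may depend on the dither in any way, but not on the map, the estimate or the mismatches.

Let $X_0$ be the nominal average solution, that is, $X_{av}$ with $R=I$ and $\bar H=H$.

**Theorem 2.** *(i) The pair (17) is unbiased. Among unbiased pairs, it is the unique one, up to null sets, that minimizes the mean square of every entry.*

*(ii) If $\omega^2\delta^3\to0$, then for every map $Q$, all initial data, all such mismatches and every $T$, the loop (1), (4), (17) satisfies*
$$\sup_{0\le t\le T}|X(t)-X_0(t)|\longrightarrow0\quad\text{in probability}. \tag{18}$$
*The $\tilde\theta$ component of $X_0$ is $O(e^{-rt})$ whenever the roots of all $s^2+c_is+c_ik_i$ have real part less than $-r$. This rate depends on neither the Hessian nor the delays.*

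*(iii) If $\omega^2\delta^3\not\to0$, then (18) fails for some map $Q$, even with zero mismatch.*

No analogue of (i) exists for a sinusoidal dither. Its correlation with any demodulator is a sinusoid in $\delta_i$, which cannot equal a nonzero constant on an interval.

### 4.1 Unbiasedness and Minimum Power

Direct integration gives
$$\int e^{-q^2\omega|u-v|/2}\,w_q(du)=1\qquad\text{for all }|v|\le\delta . \tag{19}$$
For all $s,s'$, the stationary phase satisfies
$$\mathbb E\big[e^{jq\eta_i(s)}\mid\eta_i(s')\big]=e^{-q^2\omega|s-s'|/2}e^{jq\eta_i(s')}.$$
Consequently,
$$\mathbb E[M_i\mid\alpha_i]=\frac2{a_i}\sin\alpha_i,\qquad\mathbb E[N_{ii}\mid\alpha_i]=-\frac8{a_i^2}\cos2\alpha_i . \tag{20}$$
The channels are independent. Given $\alpha$, the conditional means of $M$ and $N$ are therefore the perfectly aligned signals (2). By (5) with $\rho_i=\sigma_i=1$, the pair is unbiased.

Let $(M',N')$ be another unbiased pair. Strictly concave quadratics span all polynomials of degree at most two. So the entries of $M'-M$ and $N'-N$ are orthogonal to every such polynomial in $\sin\alpha_1,\dots,\sin\alpha_n$, for every admissible mismatch vector. Each entry of (17) is an integral of these polynomials over admissible mismatches. Pythagoras' theorem now proves (i).

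From (20) and the total masses of $w_1,w_2$, we also obtain
$$\mathbb EM_i^2=\frac2{a_i^2}\Big(1+\frac{\omega\delta}2\Big),\qquad\mathbb EN_{ii}^2=\frac{32}{a_i^4}(1+2\omega\delta),\qquad\mathbb EN_{il}^2=\mathbb EM_i^2\,\mathbb EM_l^2 . \tag{21}$$

### 4.2 Averaging with a Growing Window

Put $h=1+\omega\delta$, so that the hypothesis of (ii) reads $h^3/\omega\to0$. By (20), each coefficient $\xi(t)$ of Section 3.6 has a constant mean, equal to its nominal average. Estimates (15) and (16) remain valid, with $X_0$ in place of $X_{av}$. The coefficients are no longer uniformly bounded, but (17) and (21) give
$$\|\xi(t)\|_\infty\lesssim h^2,\qquad\|\xi(t)\|_2\lesssim h .$$

Let $\mathcal F_t$ be the completed filtration of $Z(t)=(\eta_i(t-D_i+\delta))_{i\le n}$. Each $\xi(s)$ depends only on $Z$ over $[s-2\delta,s]$. Hence $X$ is adapted and $\tau$ is a stopping time. Define
$$\phi(t)=\int_t^T\mathbb E[\tilde\xi(s)\mid\mathcal F_t]\,ds .$$
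For $s\le t+2\delta$ we use the contraction property of conditional expectation, and for larger $s$ we use (13). This yields
$$\|\phi(t)\|_\infty\lesssim h^3/\omega,\qquad\|\phi(t)\|_2\lesssim h^2/\omega .$$

The process
$$\mathcal M(t)=\int_0^t\tilde\xi\,ds+\phi(t)=\mathbb E\Big[\int_0^T\tilde\xi\,ds\,\Big|\,\mathcal F_t\Big]$$
is a martingale of a Brownian filtration, so we may take it to be continuous. It satisfies
$$\mathbb E\mathcal M(T)^2=2\int_0^T\mathbb E[\tilde\xi\phi]\,dt\lesssim h^3/\omega .$$
For $t\le\tau$, integration by parts gives
$$\int_0^tf\tilde\xi\,ds=\int_0^tf\,d\mathcal M-\big[f\phi\big]_0^t+\int_0^t\phi\dot f\,ds .$$
We apply Doob's inequality to the first term and the Cauchy–Schwarz inequality to the last. With (16), this gives
$$\mathbb E\sup_{t\le\tau}\Big|\int_0^tf\tilde\xi\,ds\Big|\lesssim\Big(\frac{h^3}\omega\Big)^{1/2}+\frac{h^3}\omega .$$

The remaining term in (15) has mean $\lesssim\delta h\le h^2/\omega$. Thus $\mathbb P\{\tau=T\}\to1$ and (18) holds, uniformly over the admissible mismatches. For the nominal system, $A=I$ and $\Xi=\prod_iF_i$. The last paragraph of Section 3.4 then gives the stated rate. This proves (ii).

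### 4.3 Sharpness of the Exponent

Take zero mismatch and $0<T<\min_iD_i$. On $[0,T]$, the output is determined by the initial history and the dither. As long as $\Gamma$ exists, its inverse solves the linear equation $\frac d{dt}\Gamma^{-1}=\omega_r(Ny-\Gamma^{-1})$.

The maps $Q$ and $Q+1$ have the same $X_0$. If (18) held for both, subtracting the $(1,2)$ entries of the two matrices $\Gamma(T)^{-1}$ would give
$$J:=\int_0^Te^{\omega_rs}M_1(s)M_2(s)\,ds\longrightarrow0\quad\text{in probability}. \tag{22}$$

The covariance of $\sin\eta_i$ is $K(s)=\frac12e^{-\omega|s|/2}$, so the covariance of $M_i$ is nonnegative. By (19), it is at least $\omega\delta/(2a_i^2)$ at lags up to $\delta$, because the two windows then overlap on a length of at least $\delta$. Therefore $\mathbb EJ^2\gtrsim\omega^2\delta^3$.

For $s_1\le\dots\le s_4$, expand the four sines into exponentials. Six terms have nonzero mean, and
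$$0\le\mathbb E\prod_{l=1}^4\sin\eta_i(s_l)\le\tfrac32K(s_2-s_1)K(s_4-s_3).$$
Let $J_G$ be obtained from $J$ by replacing $\sin\eta_1$ and $\sin\eta_2$ with independent centered Gaussian processes of covariance $K$. All weights in $J$ are nonnegative, so Isserlis' formula gives $\mathbb EJ^4\le\frac94\mathbb EJ_G^4$.

Given the second process, $J_G$ is centered Gaussian. Its conditional variance $S$ is a nonnegative quadratic form in Gaussian variables, so $\mathbb ES^2\le3(\mathbb ES)^2$. Hence $\mathbb EJ_G^4\le9(\mathbb EJ^2)^2$. The Paley–Zygmund inequality now gives
$$\mathbb P\{J^2\ge\tfrac12\mathbb EJ^2\}\ge\tfrac1{81}.$$
This contradicts (22) unless $\omega^2\delta^3\to0$, and proves (iii). ∎

## 5 Numerical Example

We evaluate (8) and (11) for the design in [5], where $k_i=0.005$, $c_i=20$ and $D_i\le100$. Then $\varepsilon=2.5\times10^{-4}$, $\chi=0.5$ and $m\approx0.208$. Consider
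$$H=-\begin{pmatrix}2&p\\p&4\end{pmatrix}.$$
The value $p=2$ is the one used in [5], and $p=2.8$ gives a map with a narrow ridge. The entries below are values of $\bar d$ computed from the formulas, not from simulations.

| $p$ | $\lambda$ | (a) linear | (b) Wiener | (c) phase of [5] | (d) Cauchy |
|---|---|---|---|---|---|
| $2$ | $0.293$ | $0.44$ | $0.25$ | $0.072$ | $3.14$ |
| $2.8$ | $0.0101$ | $0.089$ | $0.0080$ | $0.0016$ | $3.14$ |

For $p=2.8$ and the Wiener phase, the average Riccati filter escapes once equal mismatches exceed about $0.0101/\omega$. At that point the dither and its demodulating copy still have correlation $0.995$. The Cauchy dither, which has the same spectrum, has a margin about $390$ times that of the Wiener dither.

## 6 Conclusion

On quadratic maps and in the fast-dither limit, the standard Newton scheme has a Hessian-independent nominal rate but a Hessian-dependent tolerance to delay errors. The cause is the unequal attenuation of the entries of the Hessian estimate. Under the assumptions of Theorem 1, inequality (10) describes this tolerance exactly for distinct delays and gains.

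A Cauchy phase makes the margin independent of the Hessian, at the price of a dither with jumps. Windowed demodulation keeps the continuous Wiener dither and recovers the nominal average loop for time-varying errors of size $o(\omega^{-2/3})$.

**Future Directions:** The frequency needed for a given accuracy in (9) and (18) still depends on the map, the initial data and the horizon, and it would be useful to quantify it. The exponent $2/3$ is proved sharp only for the loop (4) with the demodulators (17). Since the obstruction comes from the constant part of the output, a washout filter may improve it. An exact counterpart of (10) for unequal filter ratios also remains open.
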